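# Minimax Sequential Exploration of Complex Surfaces Using Nearly Minimum Energy Designs

Claude

*Autonomous unpublished manuscript*

A sequential minimum energy design should spread its points apart and make them represent a density, although it can learn that density only at those same points. We determine how well this can be done for noise-free evaluations on a cube of fixed dimension $p$, with the run size $n$ fixed in advance. For a known continuous density and any $\eta\in(0,1)$, we obtain designs with star discrepancy $O\{(\log n)^p/n\}$ that come within a factor $1-\eta$ of the optimal maximin energy criterion, in which the density is truncated below at $\eta$. For an unknown, unnormalized density in a known and sufficiently large Hölder ball of smoothness $\alpha$, the minimax discrepancy of the evaluated points has exact order $n^{-\alpha/(p+\alpha)}$ for deterministic designs and $n^{-(p+\alpha)/(2p+\alpha)}$ for randomized designs. Given a positive lower bound on the density, the orders become $n^{-\min(1,\alpha/p)}$ and $n^{-\min(1,1/2+\alpha/p)}$, up to a logarithmic factor when the exponent equals one. All four rates are attained with the same guarantee on the energy criterion.

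KEY WORDS: Discrepancy; Minimax rate; Quasi-Monte Carlo; Sequential designs; Space-filling designs; Zero-yield regions.

## 1. INTRODUCTION

When a response surface is expensive to evaluate, an experimenter wants the same runs both to reveal the surface and to represent it. Joseph, Dasgupta, Tuo, and Wu (2015) made this goal concrete. Treating the surface as an unnormalized density, they asked for points that are as widely separated as possible and yet follow that density. They proposed the minimum energy design (MED) for a known surface, and the sequential minimum energy design (SMED) for a surface that must be learned during the experiment.

Two basic questions arise. First, how accurately can optimally separated points represent a density? A full factorial design is well separated, but its discrepancy has order $n^{-1/p}$, which is worse than random sampling when $p>2$. Second, what is lost by having to learn the surface? The motivating example of Joseph et al. (2015) is a nanostructure yield surface that vanishes on unknown regions. A run in such a region is misplaced, but without such runs a region of positive yield may go unnoticed. Their article closes by observing that SMED ignores the uncertainty in its fitted surface, and leaves this problem open.

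We answer both questions. Coming arbitrarily close to the optimal separation is compatible with discrepancy $O\{(\log n)^p/n\}$, the classical bound for a Sobol sequence under the uniform density. For unknown smooth surfaces we find the minimax rates. They show that zero-yield regions change the exponent, that randomization is essential in their presence, and that demanding nearly optimal separation changes none of the exponents.

For exact MEDs and weighted Riesz energy points, convergence to the target is known from Borodachov, Hardin, and Saff (2008) and Joseph et al. (2019), whose theorems give no rate. Points with discrepancy $O\{(\log n)^{p-1/2}/n\}$ exist for every distribution (Aistleitner, Bilyk, and Nikolov 2018), but carry no guarantee of separation. For the uniform target, He (2017) built designs from rotated lattices, and Dick et al. (2025) combined low discrepancy with separation of the optimal order. Our first theorem treats nonuniform targets and approaches the optimal constant.

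Our rates for positive surfaces are the classical integration rates of Bakhvalov (1959), capped at $1/n$. In his setting the evaluation points are unrestricted and may be weighted freely. Related sampling methods also attach weights to the evaluated points (Matsubara et al. 2025) or reject some of them (Achddou et al. 2019). Here every evaluated point stays in the design with weight $1/n$. This restriction produces the two new exponents for surfaces that may vanish.

The proofs borrow several ideas. Small changes to an independent sample are known to reduce its discrepancy drastically (Dwivedi et al. 2019; Smirnov and Vershynin 2025, 2026; Lei 2026). We prove a version of this principle for dense random packings, built from the dead leaves model of Matheron (1968). The argument combines the recursion of Alweiss, Liu, and Sawhney (2021) with offset symmetrization (Liang, Rakhlin, and Sridharan 2015). Our exploration rule controls a variance by maximizing a sum of logarithms, a device familiar from Kiefer and Wolfowitz (1960).

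Section 2 treats known densities, and Section 3 gives the minimax theorem and the sequential designs. Sections 4 and 5 discuss consequences and limitations. The appendices contain the proofs.

## 2. NEARLY MINIMUM ENERGY DESIGNS

### 2.1 Energy Criterion and Discrepancy

Let $f$ be a continuous probability density on $\mathcal X=[0,1]^p$, with distribution $P$. We identify a finite set with its counting measure. For a finite signed measure $\mu$, put
$$\|\mu\|=\sup_{x\in\mathcal X}|\mu([0,x])|.$$
The star discrepancy of an $n$-point design $D$ is $\|D/n-P\|$.

For a positive continuous function $g$ and Euclidean distance $d$, define
$$\psi(D;g)=\min_{x\ne x'\in D}\{g(x)g(x')\}^{1/(2p)}d(x,x'),\qquad \psi_n(g)=\max_{|D|=n}\psi(D;g).$$
This is criterion (5) of Joseph et al. (2015) with charge $g^{-1/(2p)}$. A single run in a zero-yield region would make $\psi(D;f)$ vanish, so we use $f_\eta=\max(f,\eta)$, where $0<\eta<1$. Call an $n$-point design an *$\eta$-MED for $f$* if
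$$\psi(D;f_\eta)\ge(1-\eta)\,\psi_n(f_\eta).$$
When $f\ge\eta$, this says that $D$ has efficiency at least $1-\eta$ under the original criterion.

### 2.2 Achieving Both Objectives

**Theorem 1.** Let $f$ be a continuous density on $\mathcal X$ and let $0<\eta<1$. There is a constant $C=C(p,f,\eta)$ such that, for all sufficiently large $n$, some $\eta$-MED $D$ for $f$ satisfies
$$\|D/n-P\|\le C(\log n)^p/n.$$

If $f>0$, letting $\eta$ decrease slowly gives $\psi(D;f)/\psi_n(f)\to1$. The price is an arbitrarily slowly growing factor in the discrepancy bound.

### 2.3 Candidate Sets and Completion

Let $N(T)$ be the largest number of points in $[0,T]^p$ with mutual distances at least one, and put $\Delta=\limsup_{T\to\infty}N(T)/T^p\in[1,\infty)$. Fix $\sigma\in(0,1/4]$ so small that
$$(1-\sigma)\{(1+4\sigma)(1+\eta)\}^{-1/p}>1-\eta. \tag{1}$$
A continuous function $g$ is an *envelope* for $f$ if
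$$(1+2\sigma)f_\eta\le g\le(1+4\sigma)f_\eta. \tag{2}$$
Given $g$, call a finite set $Y$ *admissible* if
$$\psi(Y;g)\ge(1-\sigma)(\Delta/n)^{1/p}. \tag{3}$$
Pairs at distance at least $r_n=\{\Delta/(\eta n)\}^{1/p}$ never violate (3).

For large $n$, every $n$-point subset of an admissible set is an $\eta$-MED (Section B.1). Lemma A.1 constructs a random admissible set $Y$, the *candidate set*, with intensity $ng$ and only short-range dependence. It has somewhat more than $n$ points, and this surplus lets us correct its discrepancy.

Our designs all end with the same operation. Suppose that we have an admissible pool, a subset of points already evaluated, and an estimate $\hat P$ of $P$. The *completion* is an $n$-point subset $D$ of the pool that contains the evaluated points and minimizes $\|D-n\hat P\|$.

## 3. SEQUENTIAL DESIGNS

### 3.1 Minimax Rates

Now the response is $y=Zf$, where the density $f$ and the constant $Z>0$ are unknown. A *sequential design* chooses each $x_i$, $1\le i\le n$, from the earlier points and their responses. A *randomized* design may also use an independent random seed. The design $D$ consists of all $n$ points, and no other evaluations are allowed.

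Let $\alpha>0$ and $\nu=\lceil\alpha\rceil$. Define the Hölder norm as the maximum of the sup norms of the partial derivatives of order at most $\nu-1$ and the Hölder constants, with exponent $\alpha-\nu+1$, of those of order $\nu-1$. For $0\le\kappa<1$, let $\mathcal F_\kappa$ be the class of densities $f\ge\kappa$ with Hölder norm at most $H$. Define $e_n$ by the following table.

| | Surface may vanish ($\kappa=0$) | Positive surface ($\kappa>0$) |
|---|---|---|
| Deterministic | $n^{-\alpha/(p+\alpha)}$ | $n^{-\alpha/p}$ |
| Randomized | $n^{-(p+\alpha)/(2p+\alpha)}$ | $n^{-1/2-\alpha/p}$ |

**Theorem 2.** Fix $p\ge1$, $\alpha>0$, $0\le\kappa<1$, $\eta,\gamma\in(0,1)$, and $H\ge H_0$, where $H_0$ depends only on $p$ and $\alpha$. There are constants $c,C>0$ such that the following hold for all sufficiently large $n$, in each case of the table.

(a) There is a sequential design of the stated type, depending only on $n$ and the fixed parameters, that always produces an $\eta$-MED for every $f\in\mathcal F_\kappa$ and $Z>0$. It satisfies
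$$\|D/n-P\|\le C\{e_n+(\log n)^p/n\},$$
with probability at least $1-\gamma$ in the randomized case.

(b) For every sequential design of the stated type, some $f\in\mathcal F_\kappa$ gives
$$\|D/n-P\|\ge c\,(e_n+1/n),$$
with probability at least $1/3$ in the randomized case. This holds even if no separation is required and $Z=1$ is known.

For $\kappa=0$ the bounds always match up to constants. For $\kappa>0$ they match unless $\alpha\ge p$ (deterministic) or $\alpha\ge p/2$ (randomized), when they differ by a factor of order $(\log n)^p$.

All four designs start on a grid $G_0=\{0,1/k_0,\ldots,1\}^p$ whose size does not depend on $n$. Divide $y$ by its average on $G_0$ and call the result $h=\zeta f$. Using the values of $h$ on $G_0$, choose $f^\sharp\in\mathcal F_\kappa$ proportional to $h$ there, and set $g=(1+3\sigma)f^\sharp_\eta$. For large $k_0$, this is an envelope for $f$, and $1/2\le\zeta\le2$ (Section B.2).

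### 3.2 Surfaces With Zero-Yield Regions

Put $m=ne_n$ and $\delta=m^{-\alpha/p}$. Evaluate $h$ on a regular grid $G\supset G_0$ with $|G|\asymp m$, whose number of intervals per axis is divisible by $\nu$. Piecewise tensor-product polynomial interpolation gives a function $h_0$ with $|h-h_0|\le C_0\delta$, where $C_0$ is known. Let $Y'$ be the candidate set $Y$ with all points within $r_n$ of $G$ deleted. The pool $Y'\cup G$ is admissible.

The deterministic design chooses $\tilde f\in\mathcal F_0$ proportional to $h$ on $G$ and takes $\hat P$ to be its distribution. It then completes $G$, using a suitable fixed realization of $Y$.

The randomized design explores further. Its unknown is the vector $v_z=h(z)/g(z)$, $z\in Y'$, which we also regard as a measure on $Y'$. Initially the plausible vectors are
$$K_0=\{u\in[0,2]^{Y'}:\ |g(z)u_z-h_0(z)|\le C_0\delta\ \text{ for all }z\}.$$
Let $J=\lceil\log_2n\rceil$, $t=\sigma/60$, and $t_j=2^{j-J}t$, and let $A$ be a large constant. For $j=1,\ldots,J$, perform three steps.

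1. Find the analytic center of the plausible set:
$$u^j=\arg\max_{u\in K_{j-1}}\sum_{z\in Y'}\log(u_z+1/n). \tag{4}$$
2. Form $S_j$ by including each $z\in Y'$ independently with probability $\pi^j_z=t_j(u^j_z+1/n)$. Evaluate those points of $S_j$ that are new.
3. Set $\hat v^j_z=u^j_z+(v_z-u^j_z)1\{z\in S_j\}/\pi^j_z$ and
$$K_j=\{u\in K_0:\ t_j\|u-\hat v^j\|\le Am\,t_j^{1/4}\}. \tag{5}$$
If this set is empty, use $K_0$ instead.

Finally, put
$$\hat\mu=h_0\,dx+n^{-1}\{\hat v^J-(h_0/g)Y'\},\qquad \hat P=\hat\mu/\hat\mu(\mathcal X), \tag{6}$$
and complete the design.

Rule (4) is where uncertainty enters. It samples from a surface that agrees with the data, while the logarithm prevents it from neglecting regions that another plausible surface considers important.

Three conventions cover exceptional outcomes. If $|Y'|<n$, replace $Y$ at the outset by a fixed realization with $|Y'|\ge n$. If the budget is exhausted early, stop. If $\hat\mu(\mathcal X)\le0$, choose $\hat P$ arbitrarily.

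### 3.3 Positive Surfaces

Partition $\mathcal X$ into congruent cubic cells, each consisting of $\nu^p$ subcells of side $\ell$. Take $1/\ell$ divisible by $k_0\nu$ and $Ln^{-1/p}\le\ell\le2Ln^{-1/p}$, where $L$ is a large constant. In each subcell, draw one independent uniform point from the concentric cube of side $\omega\ell$. These *nodes* form a set $V$.

Choose $\omega=\omega(p,\alpha)\le1/2$ so small that interpolation at the nodes of a cell, by polynomials of degree at most $\nu-1$ in each variable, is uniformly well posed. This is possible by continuity of the interpolation determinant at the subcell centers.

Draw $Y$ independently of $V$, and delete its points within $r_n$ of $V$. The resulting set $Y^\circ$ has a known intensity $\rho$. Form $T$ by retaining each point of $Y^\circ$ independently with a small constant probability $t'$, and evaluate $V\cup T$. On each cell, let $h_0$ be the polynomial that interpolates $h$ at the nodes of a fixed *adjacent* cell. Set
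$$\hat\mu=h_0\,dx+\frac{h-h_0}{t'\rho}\,T, \tag{7}$$
normalize as in (6), and complete the design within $Y^\circ\cup V\cup G_0$. The $O(1)$ points of $Y^\circ$ within $r_n$ of $G_0$ are omitted from both $T$ and the pool.

The deterministic version uses a suitable fixed realization and $\hat\mu=h_0\,dx$. The randomized version reverts to it if the pool has fewer than $n$ points or $|V\cup T\cup G_0|>n$. Both conditions can be checked before $V\cup T$ is evaluated.

## 4. APPLICATIONS

### 4.1 Representing an Expensive Probability Density

By the Koksma–Hlawka inequality for general measures (Aistleitner and Dick 2015), the error in averaging a function over $D$ is at most its Hardy–Krause variation times $\|D/n-P\|$. Theorem 2 therefore bounds the error of equally weighted posterior averages. Since
$$\frac{p+\alpha}{2p+\alpha}>\frac12$$
for all $p$ and $\alpha$, the randomized design improves on the $n^{-1/2}$ discrepancy of exact independent draws from $f$. It uses $n$ evaluations in total, with no gradients or normalizing constant.

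### 4.2 Exploring a Yield Surface

Consider a Lipschitz surface in two factors. With a known positive lower bound on the yield, the best randomized rate is $n^{-1}$ up to logarithms. If zero-yield regions are possible, it is $n^{-3/5}$, and the best deterministic rate is $n^{-1/3}$.

The SMED of Joseph et al. (2015), run with a fixed initial design and deterministic fitting and optimization, is subject to the deterministic lower bound. When $\alpha<p$, no choice of surrogate model can make its worst-case discrepancy over $\mathcal F_0$ as small as that of independent sampling.

## 5. CONCLUDING REMARKS

Nearly optimal separation does not affect the exponent with which a design can represent a surface. That exponent is determined by the dimension, the smoothness, the use of randomization, and whether the surface can vanish.

The results are asymptotic, and our constants grow quickly with $p$ and $1/\eta$. We make no claim about performance at small run sizes, or about the discrepancy of the exact MED. The designs use the run size and the smoothness class as inputs. Nested designs, unknown smoothness, noisy responses, and the exact logarithmic factor at the rate $1/n$ remain to be studied.

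## APPENDIX A: FOUR LEMMAS

Let $\Phi$ be the convex set of finite sums $\varphi=\sum_lc_l1_{[0,x_l]}$ with $\sum_l|c_l|\le1$. Write $\mu(\varphi)=\int\varphi\,d\mu$, $\mu|\varphi|=\mu(|\varphi|)$, and $\varphi_\pm=\max(\pm\varphi,0)$. Then $|\varphi|\le1$ and $\|\mu\|=\sup_\Phi\mu(\varphi)$. The suprema below are measurable, since rational coefficients and corners suffice.

For random functionals $F_1,F_2$, write $F_1(\varphi)\preceq F_2(\varphi)$ if
$$E\sup_{\varphi\in\Phi}\{F_1(\varphi)-F_2(\varphi)\}_+=O\{(\log n)^p\}.$$
Boundedly many such relations can be added or chained.

Call a random atomic measure $M$ *local* if, for fixed $b\ge1$ and $b'>0$:

- its weights lie in $[0,1]$;
- its atoms are at least $b'n^{-1/p}$ apart;
- its restrictions to sets at mutual distances greater than $bn^{-1/p}$ are independent.

For large $n$, a local measure is a sum of $O(1)$ measures of the form
$$\sum_{i=1}^na_i\delta_{z_i},\qquad (a_i,z_i)\text{ independent},\quad 0\le a_i\le1. \tag{A.1}$$
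Indeed, partition $\mathcal X$ into congruent cubes of side between $2bn^{-1/p}$ and $4bn^{-1/p}$, and color them by the parities of their indices. Each cube has $O(1)$ atoms, which we list lexicographically. Each color and list position gives one measure (A.1), after padding with zero weights.

**Lemma A.1.** Let $g$ range over an equicontinuous family of functions on $\mathcal X$ with values in a fixed compact subinterval of $(0,\infty)$. Uniformly over this family:

(a) $n\psi_n(g)^p\le\{1+o(1)\}\Delta\int g$.

(b) For large $n$, there is a local random set $Y$ with intensity $ng$ that always satisfies (3).

*Proof.* (a) Partition $\mathcal X$ into cubes $Q$ of a fixed side $\ell$, and put $g_Q=\sup_Qg$. The points of an optimal design in $Q$ are at least $\psi_n(g)g_Q^{-1/p}$ apart. Hence
$$n\le\sum_QN\{\ell g_Q^{1/p}/\psi_n(g)\}.$$
This forces $\psi_n(g)\to0$ uniformly, and then gives $n\psi_n(g)^p\le\{\Delta+o(1)\}\sum_Q\ell^pg_Q$. Let $\ell\to0$.

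(b) Extend $g$ to $\mathbb R^p$ by nearest-point projection, and dilate space by $n^{1/p}$. In these coordinates we need intensity $g$, and the oscillation of $g$ on sets of bounded diameter tends to zero uniformly. Put
$$s(x)=(1-\sigma/2)\{\Delta/g(x)\}^{1/p},$$
and let $s_0$ be a uniform upper bound for $s$. Repeating an optimal configuration in $[0,T]^p$ with period $T+1$ gives a periodic set $\Lambda$ with separation at least one. Its number of points per unit volume, $\lambda$, can be made arbitrarily close to $\Delta$.

Take a unit-rate Poisson process of pairs $(c,\tau)\in\mathbb R^p\times[0,1]$. Attach to each pair the *leaf* $c+[-R,R]^p$ and an independent translate of $s(c)\Lambda$, uniform over a period. Keep those points of the translate that lie in the leaf and have sup-norm distance greater than $s_0$ from all leaves with smaller $\tau$.

With $U=(2R+2s_0)^p$, a point on a leaf with time $\tau$ survives with probability $e^{-U\tau}$. The retained points therefore have intensity
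$$\frac{1-e^{-U}}{U}\int_{\|c-x\|_\infty\le R}\frac{\lambda\,dc}{s(c)^p}
=\{1+o(1)\}(1-e^{-U})\Big(\frac R{R+s_0}\Big)^p\frac{\lambda/\Delta}{(1-\sigma/2)^p}\,g(x).$$
Fix $\Lambda$ and $R$ so that this exceeds $g(x)$ for large $n$. Then thin independently to obtain intensity exactly $g$.

Points $x,x'$ from different leaves are at least $s_0$ apart. Points from the same leaf are at least $s(c)=\{1+o(1)\}\{s(x)s(x')\}^{1/2}$ apart. Undoing the dilation and restricting to $\mathcal X$ gives (3) for large $n$. Finally, the configuration in a set depends only on the thinning there and on leaves centered within sup-norm distance $R+s_0$ of it. Thus $Y$ is local. ∎

**Lemma A.2.** If $\xi_i$ are independent random signed measures with total variations $\mathrm{TV}(\xi_i)$, then
$$E\Big\|\sum_i(\xi_i-E\xi_i)\Big\|\le C_p\Big\{\sum_iE\,\mathrm{TV}(\xi_i)^2\Big\}^{1/2}.$$
In particular, $E\|M-EM\|=O(\sqrt n)$ for local $M$.

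*Proof.* Symmetrization bounds the left side by $2E\|\sum_i\varepsilon_i\xi_i\|$, where the $\varepsilon_i$ are independent uniform signs. Each realization of $\xi_i$ is an average of measures $\pm\mathrm{TV}(\xi_i)\delta_z$. By Jensen's inequality, it suffices that
$$E\Big\|\sum_i\varepsilon_ic_i\delta_{z_i}\Big\|\le C_p\Big(\sum_ic_i^2\Big)^{1/2}$$
for fixed $c_i,z_i$. This is the standard entropy bound for a Vapnik–Chervonenkis class (Dudley 1978; Ledoux and Talagrand 1991), here the anchored boxes. The last assertion follows from (A.1). ∎

**Lemma A.3.** Let $M$ be local, with mean $\bar M$. Fix $\beta\in(0,1]$ and a 1-Lipschitz function $\chi$ with $\chi(0)=0$. Then
$$\bar M(\chi\circ\varphi)\preceq M(\chi\circ\varphi)+\beta M|\varphi|,\qquad
M|\varphi|\preceq3\bar M|\varphi|,\qquad \bar M|\varphi|\preceq3M|\varphi|.$$

*Proof.* *Step 1.* We first show that, for fixed $z_i$ and $a_i\in[0,1]$,
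$$E\sup_{\varphi\in\Phi}\sum_{i=1}^na_i\{\varepsilon_i\varphi(z_i)-\beta|\varphi(z_i)|\}\le C_p\beta^{-1}(\log n)^p. \tag{A.2}$$

Order the points by their first coordinate. Replace each other coordinate by its rank, breaking ties arbitrarily. With $q=\lceil\log_2n\rceil+1$, each rank lies in $q$ dyadic intervals, and each initial segment of ranks is a disjoint union of at most $q$ of them.

Let $b_i$ be $a_i$ times the incidence vector of $z_i$ with the products of $p-1$ dyadic intervals. For $p=1$, take $b_i=a_i$. Then $|b_i|^2\le\Gamma:=q^{p-1}$. For every anchored box $B$ there are an index $k$ and a zero–one vector $w$, with $|w|^2\le\Gamma$, such that
$$a_i1_B(z_i)=1\{i\le k\}\langle w,b_i\rangle\quad\text{for all }i.$$
At most $(n+1)^p$ pairs $(k,w)$ are needed.

Put $\lambda=4\Gamma\beta^{-2}\log n\ge\Gamma$, and define
$$s_0=0,\qquad c_i=\langle s_{i-1},b_i\rangle/\lambda,\qquad s_i=s_{i-1}+(\varepsilon_i-c_i)b_i.$$
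These variables are linear in the signs. Moreover, $\operatorname{Cov}(s_i)\le\lambda I$ by induction, because
$$\lambda(I-b_ib_i^\top/\lambda)^2+b_ib_i^\top=\lambda I-(1-|b_i|^2/\lambda)b_ib_i^\top\le\lambda I.$$
Thus $c_i$ and $\langle w,s_k\rangle$ are sub-Gaussian, with variance parameters at most $\Gamma/\lambda$ and $\lambda\Gamma$, respectively. In particular,
$$\Pr(\max_i|c_i|>\beta)\le2n\exp\{-\beta^2\lambda/(2\Gamma)\}=2/n.$$
On this event, the supremum in (A.2) is at most $n$. Off it, the supremum is at most
$$\sup_\varphi\sum_ia_i(\varepsilon_i-c_i)\varphi(z_i)\le\max_{(k,w)}|\langle w,s_k\rangle|.$$
The expected maximum is at most $[2\lambda\Gamma\log\{2(n+1)^p\}]^{1/2}$. This proves (A.2).

*Step 2.* Inequality (A.2) remains true with $\varepsilon_i\chi(\varphi(z_i))$ in place of $\varepsilon_i\varphi(z_i)$. To see this, condition on all signs but $\varepsilon_i$, and collect the other terms, including every penalty, in $R(\varphi)$. Then
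$$
\begin{aligned}
E_{\varepsilon_i}\sup_\varphi\{\varepsilon_ia_i\chi(\varphi(z_i))+R(\varphi)\}
&\le\tfrac12\sup_{\varphi,\varphi'}\{a_i|\varphi(z_i)-\varphi'(z_i)|+R(\varphi)+R(\varphi')\}\\
&=E_{\varepsilon_i}\sup_\varphi\{\varepsilon_ia_i\varphi(z_i)+R(\varphi)\}.
\end{aligned}
$$
The equality uses symmetry in $\varphi,\varphi'$. Apply this usual contraction argument to each index in turn.

*Step 3.* Suppose that $M$ has the form (A.1). Replace $\bar M$ by an independent copy of $M$, using Jensen's inequality, and exchange corresponding atoms of the two copies at random. The sum of the copies is unchanged by these exchanges, so
$$
E\sup_\varphi\{(\bar M-M)(\chi\circ\varphi)-\beta(M+\bar M)|\varphi|\}
\le2E\sup_\varphi\sum_ia_i\{\varepsilon_i\chi(\varphi(z_i))-\beta|\varphi(z_i)|\}.
$$
Use Step 2 and sum over the $O(1)$ components of a local measure. This gives
$$(\bar M-M)(\chi\circ\varphi)\preceq\beta(M+\bar M)|\varphi|.$$
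Taking $\chi=\pm|\cdot|$ and $\beta=1/2$ proves the last two assertions. The first follows on replacing $\beta$ by $\beta/4$ and using the third. ∎

**Lemma A.4.** Let $S\subset Y$ be finite sets with $|S|\le n\le|Y|=O(n)$, and put
$$W=\sup_{\varphi\in\Phi}\{nP(\varphi)+S(\varphi_-)-Y(\varphi_+)\}.$$
The completion $D$ of $S$ within $Y$ satisfies
$$\|D-nP\|\le2W+2n\|\hat P-P\|+O\{(\log n)^p\}.$$

*Proof.* Let $w$ range over the measures on $Y$ with weights in $[0,1]$ and weight one on $S$. This set is compact and convex, and $\max_ww(\varphi)=Y(\varphi_+)-S(\varphi_-)$. The minimax theorem gives $\min_w\|nP-w\|=W$.

Any $N\ge2$ points in $\mathbb R^p$ can be colored with two colors so that every axis-parallel box has imbalance $O\{(\log N)^{p-1/2}\}$ (Nikolov 2017; the case $p=1$ is trivial). If every subset of a finite set has a coloring with imbalance at most $R$, then any weights in $[0,1]$ can be rounded to zero or one with error at most $R$ on every box (Lovász, Spencer, and Vesztergombi 1986). Rounding on $Y\setminus S$ gives $S\subset D_1\subset Y$ with
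$$\|D_1-nP\|\le W+O\{(\log n)^p\}.$$

Since $\mathcal X$ is a box, the same bound holds for $\big||D_1|-n\big|$. Adding or deleting that many points of $Y\setminus S$ gives an $n$-point set $D_2$ and at most doubles the bound. Finally, $\|D-n\hat P\|\le\|D_2-n\hat P\|$, and the triangle inequality finishes the proof. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

### B.1 Proof of Theorem 1

Take $g=(1+3\sigma)f_\eta$. The argument applies equally, and uniformly, when $f\in\mathcal F_\kappa$ and $g$ is an envelope from a fixed equicontinuous family.

An admissible $n$-point set has
$$\psi(D;f_\eta)\ge(1-\sigma)(1+4\sigma)^{-1/p}(\Delta/n)^{1/p}.$$
Since $\int f_\eta\le1+\eta$, Lemma A.1(a) and (1) show that it is an $\eta$-MED for large $n$.

Let $Y$ be the candidate set. By (2), $(1+2\sigma)n\le E|Y|\le4n$. Lemma A.2 implies that, with probability $1-o(1)$,
$$(1+\sigma)n\le|Y|\le5n. \tag{B.1}$$
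The measure $M=(f/g)Y$ is local, has mean $nP$, and satisfies $M\le Y/(1+2\sigma)$. By Lemma A.3,
$$nP(\varphi)\preceq M(\varphi)+\sigma M|\varphi|. \tag{B.2}$$
The right side is at most $(1+\sigma)M(\varphi_+)\le Y(\varphi_+)$. By Markov's inequality, some realization satisfies (B.1) and
$$\sup_\varphi\{nP(\varphi)-Y(\varphi_+)\}=O\{(\log n)^p\}. \tag{B.3}$$
Apply Lemma A.4 with $S=\emptyset$ and $\hat P=P$. ∎

### B.2 Proof of Theorem 2(a)

All bounds below are uniform in $f$ and $Z$.

*The initial grid.* The class $\mathcal F_\kappa$ is bounded and equicontinuous. As $k_0\to\infty$, the averages of its members on $G_0$ therefore tend to one uniformly, and two members that are proportional on $G_0$ become uniformly close. Fix $k_0$ so that $1/2\le\zeta\le2$ and $|f^\sharp-f|\le\sigma\eta/3$. Then $|f^\sharp_\eta/f_\eta-1|\le\sigma/3$, which gives (2). The possible functions $g$ form a family covered by Lemma A.1.

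Each design returns $n$ points from an admissible pool, so it is always an $\eta$-MED. It remains to bound the discrepancy.

*Case 1: $\kappa=0$, deterministic.* Here $m=n^{p/(p+\alpha)}$ and $\delta=m/n$. After division by its average on $G_0$, the function $\tilde f$ agrees with $h$ on $G$. It is therefore within $2C_0\delta$ of $h$ everywhere. Normalizing gives $\|\hat P-P\|=O(m/n)$.

The function $g$ is also an envelope for $\tilde f$. Choose a realization of $Y$ satisfying (B.1) and (B.3) for $\tilde f$. By separation, only $O(m)$ points are deleted in forming $Y'$. Deleting them and forcing $G$ into the design increases $W$ by $O(m)$, since $|\varphi|\le1$. Lemma A.4, with target $\hat P$, gives $\|D-n\hat P\|=O(m)$. Hence the discrepancy is $O(m/n)=O(e_n)$.

*Case 2: $\kappa=0$, randomized.* Here $m=n^{p/(2p+\alpha)}$, so
$$n\delta=m^2.$$
We analyze the procedure without its exceptional conventions, and show that none is invoked on the good event.

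First we show that the true vector remains plausible. Condition on $Y$ and the first $j-1$ rounds, and suppose that $v\in K_{j-1}$, as holds for $j=1$. Since $K_{j-1}$ is convex, optimality in (4) gives
$$\sum_z\frac{v_z-u^j_z}{u^j_z+1/n}\le0.$$
Each summand is at least $-1$, because $v_z\ge0$. The absolute values therefore sum to at most $2|Y'|=O(n)$. Also $|v_z-u^j_z|=O(\delta)$, since both vectors lie in $K_0$ and $g\ge\eta$. Consequently,
$$\sum_z\frac{(v_z-u^j_z)^2}{u^j_z+1/n}=O(n\delta)=O(m^2). \tag{B.4}$$

The estimator $\hat v^j$ is conditionally unbiased for $v$. By Lemma A.2 and (B.4), the conditional expectation of $t_j\|\hat v^j-v\|$ is at most $Cm\,t_j^{1/2}$, where $C$ does not depend on $A$. Thus $v$ violates the inequality in (5) with conditional probability at most $Ct_j^{1/4}/A$. Since $\sum_jt_j^{1/4}=O(1)$, we can fix $A$ so that $v$ satisfies all $J$ inequalities on an event $\mathcal E$ of probability at least $1-\gamma/2$.

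On $\mathcal E$, both $u^j$ and $v$ satisfy the inequality defining $K_{j-1}$ when $j\ge2$. Hence $t_j\|u^j-v\|\le4Am\,t_{j-1}^{1/4}$. Also $t_1\|u^1-v\|=O(1)$, because $t_1\le2t/n$. With $\pi=\sum_j\pi^j$ and $\tau=\sum_jt_j\le2t$, summation gives
$$\|\pi-\tau v\|=O(m),\qquad 0\le\pi\le6t\,Y. \tag{B.5}$$

Next we show that the explored set $S=\bigcup_jS_j$ can be completed. Apply Lemma A.3 conditionally to each $S_j$. The sum of the $J$ errors has expectation $O\{(\log n)^{p+1}\}=o(m)$. Together with (B.2), this shows that, with probability $1-o(1)$, for all $\varphi\in\Phi$,
$$S|\varphi|\le3\pi|\varphi|+m,\qquad nP(\varphi)\le M(\varphi)+\sigma M|\varphi|+m. \tag{B.6}$$

Work on the intersection of $\mathcal E$, (B.1), and (B.6). There $|Y'|\ge n$ for large $n$. Taking $\varphi=1$ gives $|S|\le90tn+m\le3n/8+m$, so the budget is not exhausted.

The measures $v$ and $\zeta M$ differ only at the $O(m)$ deleted points. The identity $|\varphi|=2\varphi_+-\varphi$ and (B.5) therefore give
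$$3\pi|\varphi|\le36t\,Y(\varphi_+)-3\tau\zeta M(\varphi)+O(m).$$
Since $\sigma\le1-12t\le1-3\tau\zeta\le1$, it follows that
$$
\begin{aligned}
nP(\varphi)+S(\varphi_-)
&\le(1-3\tau\zeta)M(\varphi)+\sigma M|\varphi|+36t\,Y(\varphi_+)+O(m)\\
&\le\Big(\frac{1+\sigma}{1+2\sigma}+36t\Big)Y(\varphi_+)+O(m)\\
&\le Y(\varphi_+)+O(m).
\end{aligned}
$$
The last step uses $36t=3\sigma/5\le\sigma/(1+2\sigma)$. Thus $W=O(m)$ for the evaluated set $S\cup G$ and the pool $Y'\cup G$.

Finally, by (6),
$$\hat\mu-h\,dx=\frac{\hat v^J-v}{n}+\Big\{\frac{h-h_0}{ng}\,Y'-(h-h_0)\,dx\Big\}.$$
The first term has norm $O(m/n)$ on $\mathcal E$, because $t_J=t$. Replacing $Y'$ by $Y$ changes the second term by $O(m\delta/n)$ and makes it centered. Apply Lemma A.2 separately to the positive and negative parts of $h-h_0$. The centered term has expected norm $O(\delta/\sqrt n)=o(m/n)$.

Hence, outside a further event of probability $o(1)$, we have $\|\hat\mu-\zeta P\|=O(m/n)$. Since $\zeta\ge1/2$, this gives $\hat\mu(\mathcal X)>0$ and $\|\hat P-P\|=O(m/n)$. Lemma A.4 yields discrepancy $O(m/n)=O(e_n)$ with probability at least $1-\gamma$.

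*Case 3: $\kappa>0$.* Put $\beta=\min(\kappa,\sigma)/2$ and $t'=\beta/36$. The nodes have intensity at most $n(\omega L)^{-p}$. For $L$ large, we have $r_n<\ell/4$, so the ball of radius $r_n$ about a node lies in the interior of its subcell. In particular, the pool is admissible. A fixed location is within $r_n$ of $V$ with probability at most $\{2r_n/(\omega\ell)\}^p=O(L^{-p})$. We may thus fix $L$ so that
$$(1+\sigma)nf\le\rho\le ng,\qquad EV\le t'\rho\,dx.$$

Since $g\le2f/\kappa$, we have $\beta\le nf/\rho\le1-\beta$. With $\chi(s)=s_+-\beta|s|$, it follows that
$$nP(\varphi)\le\int\chi(\varphi)\rho\,dx. \tag{B.7}$$
The sets $Y^\circ$ and $S=V\cup T$ are local, and $ES\le2t'\rho\,dx$. Lemma A.3 gives
$$\int\chi(\varphi)\rho\,dx\preceq Y^\circ(\varphi_+)-\tfrac\beta2Y^\circ|\varphi|,\qquad
S|\varphi|\preceq6t'\int|\varphi|\rho\,dx\preceq\tfrac\beta2Y^\circ|\varphi|.$$
Therefore
$$W^*=\sup_\varphi\Big\{\int\chi(\varphi)\rho\,dx+S(\varphi_-)-Y^\circ(\varphi_+)\Big\}$$
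has expectation $O\{(\log n)^p\}$. By (B.7), the quantity in Lemma A.4 satisfies $W\le W^*+O(1)$, where the last term accounts for $G_0$ and the omitted points. By Lemma A.2, $|S|\le n/2$ and $|Y^\circ|\ge(1+\sigma/2)n$ with probability $1-o(1)$.

Interpolation reproduces Taylor polynomials of degree $\nu-1$ and is uniformly stable on adjacent cells. Hence $|h-h_0|=O(n^{-\alpha/p})$ for every realization.

The variable $W^*$ and the size conditions involve $f$ only through the known function $g$. The deterministic design can therefore fix a realization that meets the size conditions and has $W^*=O\{(\log n)^p\}$. Its estimate satisfies $\|\hat P-P\|=O(n^{-\alpha/p})$, and Lemma A.4 proves the deterministic bound.

For the randomized design, let $\xi_Q$ be the restriction of $\hat\mu-h\,dx$ to a cell $Q$, before the omissions near $G_0$. Those omissions change $\hat\mu$ by only $O(1/n)$. The function $h_0$ on $Q$ depends only on the nodes of an adjacent cell. The set $T\cap Q$ is independent of those nodes and has intensity $t'\rho$. Thus (7) gives $E\xi_Q=0$.

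A cell has volume $O(1/n)$ and contains $O(1)$ candidates, so $\mathrm{TV}(\xi_Q)=O(n^{-1-\alpha/p})$. The $O(n)$ cells can be split into $O(1)$ classes within each of which the $\xi_Q$ are independent. Lemma A.2 now gives
$$E\Big\|\sum_Q\xi_Q\Big\|=O(n^{-1/2-\alpha/p}).$$
Apply Markov's inequality to this norm and to $W^*$, normalize $\hat\mu$, and use Lemma A.4. ∎

### B.3 Proof of Theorem 2(b)

The empirical distribution of the first coordinate has a jump of at least $1/n$, while the corresponding marginal of $P$ is continuous. Hence the discrepancy is always at least $1/(2n)$. It remains to prove a lower bound of order $e_n$.

Let $B_1=[0,1/4]\times[0,1]^{p-1}$ and $B_2=(1/4,1/2]\times[0,1]^{p-1}$. Both $B_1$ and $B_1\cup B_2$ are anchored boxes. Fix a smooth density $f_0$ that vanishes on $B_1\cup B_2$, and let $H_0\ge2$ be one plus its Hölder norm.

For an integer $m$, place $m$ disjoint open cubes of side $\asymp m^{-1/p}$ in each of $B_1$ and $B_2$. Rescaling a fixed smooth nonnegative function gives a bump supported in each cube, with mass
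$$w=c_0m^{-1-\alpha/p}.$$
For a sufficiently small fixed $c_0\le1/16$, every sum of these bumps with coefficients in $[-1,1]$ has Hölder norm at most $1-\kappa$.

*The case $\kappa=0$.* Let $m$ be the smallest multiple of 8 that is at least $ne_n$. We use $m/2$ bumps in the deterministic case and one bump in the randomized case. In both cases their total mass $\bar w$ satisfies
$$\bar w\asymp e_n,\qquad \bar w\le m/(16n).$$
Consider densities in $\mathcal F_0$ of the form
$$f=(1-\bar w)f_0+(\text{the chosen bumps}),$$
with all the bumps in $B_1$ or all in $B_2$.

Fix the random seed, if there is one, and run the design on the reference response $(1-\bar w)f_0$, extending its rule arbitrarily wherever it is undefined. Let $R$ list the first $m/8$ points of this run in $B_1\cup B_2$, or all such points if there are fewer. Suppose that the chosen bumps avoid $R$. There are two possibilities.

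If $R$ has length $m/8$, the run on $f$ agrees with the reference run through the last point of $R$. Its discrepancy on $B_1\cup B_2$ is then at least
$$m/(8n)-\bar w\ge\bar w,$$
whichever side carries the bumps.

If $R$ is shorter, the two runs agree throughout. The fraction of points in $B_1$ is then the same for both choices of side, whereas $P(B_1)$ is either $\bar w$ or zero. For at least one side, the discrepancy is at least $\bar w/2$.

Thus each seed has a side on which any choice of bumps avoiding $R$ forces discrepancy at least $\bar w/2$. At least $7m/8$ cubes on that side avoid $R$. Choosing $m/2$ of them proves the deterministic bound.

For a randomized design, choose the single bump uniformly among all $2m$ cubes. For each seed, the discrepancy is at least $\bar w/2$ with probability at least $7/16$. By averaging, some fixed bump has this property with probability at least $7/16$ over the seed.

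*The case $\kappa>0$.* We use Bakhvalov's argument, pairing the bumps to preserve total mass. Take $m=2n$, denote the bumps in $B_1$ and $B_2$ by $b_k$ and $b'_k$, and put
$$f_s=1+\sum_{k=1}^ms_k(b_k-b'_k),\qquad s\in\{-1,1\}^m.$$
Then $f_s\in\mathcal F_\kappa$ and $P(B_1)=1/4+w\sum_ks_k$. Every run leaves at least $n$ pairs of cubes unvisited, and changing their signs does not change the run.

For a deterministic design, setting these signs all to $1$ or all to $-1$ forces discrepancy at least $nw\asymp n^{-\alpha/p}$ for one of the two choices.

For a randomized design, take $s$ uniform. Given the seed and the signs of the visited pairs, the remaining signs are independent and uniform. Their sum has fixed parity, and each value has probability at most $n^{-1/2}$. It therefore falls in any specified interval of length $\sqrt n$ with probability at most $1/2+n^{-1/2}\le2/3$, for $n\ge36$. With probability at least $1/3$, the discrepancy is thus at least $w\sqrt n/2\asymp n^{-1/2-\alpha/p}$. Averaging yields a fixed $s$ with the same property. ∎
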